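# Point-based value iteration: The error bound in one induction

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the error bound of Pineau, Gordon and Thrun for *Point-Based Value Iteration* (PBVI). For a finite discounted POMDP, a fixed belief set of density $\epsilon_B$ and a standard initialization, the error at every horizon is at most $(R_{\max}-R_{\min})\epsilon_B/(1-\gamma)^2$. The proof is one induction on $\alpha$-vectors. It needs no pruning lemma, no Lipschitz lemma and no contraction theorem, and it does not use the exactness of the backup at the sampled beliefs. We also show that the constant cannot be lowered, in the worst case over POMDPs and belief sets.

## 1 Introduction

Exact value iteration for partially observable Markov decision processes (POMDPs) maintains a set of vectors that can grow very quickly with the horizon [Sondik, 1971]. PBVI [Pineau *et al.*, 2003] keeps one vector for each belief in a finite set $B$. Its main guarantee is that the resulting loss is at most proportional to the largest distance from a belief to $B$.

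We know of two routes to this guarantee, and both work with whole value functions. The original route bounds the pruning error of one backup and passes through an intermediate function, the exact backup of the approximate solution. The second route shows that the exact and approximate value functions are Lipschitz, and compares them on $B$ [Bai *et al.*, 2010; Lim *et al.*, 2011]. Each combines its own lemma with two further facts: the point-based backup matches the exact backup on $B$, and the exact backup is a contraction.

These intermediate results can be dropped by strengthening the statement. We show that, at any belief, *the single vector stored at the nearest sampled point* already meets the bound. This statement is its own induction hypothesis, and the inductive step takes three inequalities. The earlier proofs are already short, so the saving is in the number of ingredients more than in length. It has a concrete consequence: the new proof also covers a cheaper backup that is not exact on $B$.

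## 2 An overview of the model

Let $S$, $A$ and $O$ be finite sets of states, actions and observations. We write $T(s,a,s')$ for the transition probabilities, $\Omega(o,s',a)$ for the observation probabilities, $R(s,a)\in[R_{\min},R_{\max}]$ for the rewards, and $\gamma\in[0,1)$ for the discount factor. The simplex of beliefs is $\Delta$. The Bayes update of $b$ after action $a$ and observation $o$ is the belief $b^{ao}$ satisfying

$$\Pr(o\mid b,a)\,b^{ao}(s')=\sum_{s} b(s)\,T(s,a,s')\,\Omega(o,s',a).$$

When $\Pr(o\mid b,a)=0$ we set $b^{ao}=b$.

Given an action $a$ and one vector $v_o\in\mathbb R^S$ for each observation, define the backed-up vector $[a;v_o]$ by

$$[a;v_o](s)=R(s,a)+\gamma\sum_{o,s'}T(s,a,s')\,\Omega(o,s',a)\,v_o(s'). \tag{1}$$

Its value at a belief $b$ is

$$[a;v_o]\cdot b=\sum_s R(s,a)\,b(s)+\gamma\sum_o \Pr(o\mid b,a)\;v_o\cdot b^{ao}. \tag{2}$$

Exact value iteration starts from a finite nonempty set of vectors $\Gamma_0$ and forms

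$$\Gamma_n=\{[a;\beta_o] : a\in A,\ \beta_o\in\Gamma_{n-1}\text{ for all }o\},\qquad V_n^*(x)=\max_{\beta\in\Gamma_n}\beta\cdot x .$$

Put $L=(R_{\max}-R_{\min})/(1-\gamma)$. Throughout, the initialization is *standard*, meaning that all entries of vectors in $\Gamma_0$ lie in one interval of length $L$. Any single constant vector qualifies, as does the set of immediate reward vectors. Pineau *et al.* rely on the same range when they read $\alpha$-vectors as achievable rewards.

Every $\Gamma_n$ inherits this property. Indeed, each entry in Eqn 1 is a reward plus $\gamma$ times an average of earlier entries, and $(R_{\max}-R_{\min})+\gamma L=L$. In particular,

$$\|\beta-\beta'\|_\infty\le L\qquad\text{for all }\beta,\beta'\in\Gamma_n. \tag{3}$$

## 3 Point-based value iteration

### 3.1 The backup

Fix a finite nonempty set $B\subset\Delta$. PBVI starts from $\Gamma_0^B=\Gamma_0$, and we let $\alpha_0^b$ be a best vector of $\Gamma_0$ at $b\in B$. For $n\ge1$ and each $b\in B$, it selects a vector $\alpha_n^b$ of largest value at $b$ among all $[a;v_o]$ with $a\in A$ and $v_o\in\Gamma_{n-1}^B$. Ties are broken arbitrarily. It then sets

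$$\Gamma_n^B=\{\alpha_n^b : b\in B\},\qquad V_n^B(x)=\max_{\alpha\in\Gamma_n^B}\alpha\cdot x .$$

By construction $\Gamma_n^B\subseteq\Gamma_n$, so $V_n^B\le V_n^*$.

### 3.2 The error bound

For each belief $x$, fix a point $b\in B$ nearest to $x$ in the 1-norm, and write

$$d(x)=\|x-b\|_1,\qquad \alpha_n^x=\alpha_n^b .$$

The density of $B$ is $\epsilon_B=\max_{x\in\Delta}d(x)$.

**Theorem 1** [Pineau *et al.*, 2003] *With a standard initialization, for every belief set $B$ and every horizon $n$,*

$$\|V_n^B-V_n^*\|_\infty\le\frac{(R_{\max}-R_{\min})\,\epsilon_B}{(1-\gamma)^2}.$$

**Proof:** Call the right-hand side $E$, so that $E=L\epsilon_B+\gamma E$. Since $\alpha_n^x\cdot x\le V_n^B(x)\le V_n^*(x)$, it suffices to prove by induction on $n$ that

$$(\beta-\alpha_n^x)\cdot x\le E\qquad\text{for all }x\in\Delta,\ \beta\in\Gamma_n. \tag{4}$$

Let $b$ be the sampled point nearest to $x$. For $n\ge1$, write $\beta=[a;\beta_o]$ and $y_o=b^{ao}$. Then

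$$\begin{aligned}
(\beta-\alpha_n^x)\cdot x
&\le L\epsilon_B+(\beta-\alpha_n^b)\cdot b && \text{Eqn 3, }\|x-b\|_1\le\epsilon_B\\
&\le L\epsilon_B+\big([a;\beta_o]-[a;\alpha_{n-1}^{y_o}]\big)\cdot b && \text{choice of }\alpha_n^b\\
&= L\epsilon_B+\gamma\sum_o\Pr(o\mid b,a)\,(\beta_o-\alpha_{n-1}^{y_o})\cdot y_o && \text{Eqn 2}\\
&\le L\epsilon_B+\gamma E=E && \text{induction.}
\end{aligned}$$

For $n=0$ the first line suffices, because $(\beta-\alpha_0^b)\cdot b\le0$. ∎

The proof applies unchanged if $\Delta$ is replaced by any set $D\supseteq B$ of beliefs closed under Bayes updates, such as the reachable beliefs. Both the error and $\epsilon_B$ are then suprema over $D$.[^1]

[^1]: The condition $B\subseteq D$ can be dropped. Take $y_o=x^{ao}\in D$ instead, and put $w=[a;\alpha_{n-1}^{y_o}]\in\Gamma_n$. Then $(\beta-w)\cdot x\le\gamma E$ by Eqn 2 and induction. Also $(w-\alpha_n^b)\cdot x\le L\epsilon_B+(w-\alpha_n^b)\cdot b\le L\epsilon_B$ by Eqn 3 and the choice of $\alpha_n^b$. Adding the two gives Eqn 4.

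## 4 Additional results

Theorem 1 does not depend on this section. Here we record what else the induction gives, and show that its constant is the best possible.

### 4.1 Weaker assumptions

The proof compares $\alpha_n^b$ with just one candidate per action. It also visits no beliefs other than $x$, the points of $B$ and their immediate successors. Accordingly, define the *nearest-neighbor backup*, which chooses $\alpha_n^b$ to be a best vector at $b$ among the $|A|$ candidates $[a;\alpha_{n-1}^{b^{ao}}]$. Define also

$$\delta_B=\max_{b\in B,\,a\in A}\ \sum_o\Pr(o\mid b,a)\,d(b^{ao})\ \le\ \epsilon_B .$$

**Theorem 2** *With a standard initialization, and with either the PBVI backup or the nearest-neighbor backup, every horizon $n$ and belief $x$ satisfy*

$$0\le V_n^*(x)-V_n^B(x)\le L\,d(x)+\frac{\gamma L\,\delta_B}{1-\gamma}.$$

*In particular, both backups obey the bound of Theorem 1.*

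**Proof:** Both backups give $\Gamma_n^B\subseteq\Gamma_n$, and both justify the second line of the chain above. Let $C=\gamma L\delta_B/(1-\gamma)$. Repeat the induction with $L\,d(x)+C$ on the right of Eqn 4, keeping $L\,d(x)$ in place of $L\epsilon_B$. The last line becomes

$$L\,d(x)+\gamma\sum_o\Pr(o\mid b,a)\big(L\,d(y_o)+C\big)\le L\,d(x)+\gamma(L\delta_B+C)=L\,d(x)+C. \qquad ∎$$

Unlike $\epsilon_B$, the quantity $\delta_B$ involves no optimization over the simplex. It is obtained from $|A||O||B|$ nearest-neighbor queries. Once those queries are answered, each nearest-neighbor backup takes time $O(|S|^2|A||O||B|)$, which is linear in $|B|$.

This backup need not be exact on $B$. Take two states, one observation, $\gamma>0$ and $\Gamma_0=\{0\}$. Let action $i\in\{1,2\}$ pay 1 in state $i$ and 0 otherwise, and let both actions redraw the state from $y=(0.4,0.6)$. For $B=\{(0.6,0.4),(0,1)\}$, the first backup stores $(1,0)$ and $(0,1)$, and $\alpha_1^y=(1,0)$. The second backup therefore falls short of the exact one by $0.2\gamma$ at both sampled points. So the induction covers a case where a premise of both earlier routes fails.

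### 4.2 Tightness of the bound

**Theorem 3** *For every $\gamma\in[0,1)$ and $c<1$, there are a finite POMDP with rewards in $\{0,1\}$, a belief set $B$ and a horizon $n$ such that PBVI, started from $\Gamma_0=\{0\}$ with any tie-breaking, has*

$$\|V_n^B-V_n^*\|_\infty>\frac{c\,\epsilon_B}{(1-\gamma)^2}.$$

**Proof:** Take states $0,1,\dots,N$ and $\dagger$, actions $0,1,\dots,N$, and one observation. Let $u$ be the uniform belief on $\{1,\dots,N\}$. In states $j$ and $\dagger$, action $j$ pays 0 and leads to $\dagger$. In every other state it pays 1 and redraws the state from $u$. Let $r_j$ be the reward vector of action $j$. By induction, every $v\in\Gamma_n$ is nonnegative and vanishes at $\dagger$, and

$$[j;v]=(1+\gamma\,v\cdot u)\,r_j .$$

Let $F$ be the set of beliefs $b$ with $b(0)>b(i)$ for some $i\in\{1,\dots,N\}$. Every belief $x$ has $x(i)\le1/N$ for some $i$ in this range. Moving half of that mass to state 0 gives a point in the closure of $F$, at distance at most $1/N$ from $x$. Choose a finite $B\subset F$ that comes within $1/N^2$ of every point of this compact closure. Then $\epsilon_B\le(N+1)/N^2$.

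At each $b\in B$, some $i\ge1$ has $(r_i-r_0)\cdot b=b(0)-b(i)>0$, so PBVI never selects action 0. Now $r_0\cdot u=1$, while $r_j\cdot u=q:=1-1/N$ for $j\ge1$. Hence

$$V_n^*(u)=1+\gamma V_{n-1}^*(u),\qquad V_n^B(u)\le q\,\big(1+\gamma V_{n-1}^B(u)\big),$$

and so

$$\liminf_{n\to\infty}\big(V_n^*(u)-V_n^B(u)\big)\ \ge\ \frac1{1-\gamma}-\frac q{1-\gamma q}\ =\ \frac{1}{N(1-\gamma)(1-\gamma q)}.$$

The ratio of this quantity to $\epsilon_B/(1-\gamma)^2$ is at least $\frac{N}{N+1}\cdot\frac{1-\gamma}{1-\gamma q}$, which tends to 1 as $N\to\infty$. Choose $N$ large, and then $n$ large. ∎

The number of states grows as $c\to1$, and $B$ is chosen adversarially. The example makes no claim about belief sets produced by PBVI's expansion rule.

## 5 Related work

Theorem 1 is due to Pineau *et al.* [2003], and their journal version [Pineau *et al.*, 2006] gives the same proof. Smith and Simmons [2005] follow that outline in a weighted norm. The range estimate in Eqn 3, and its use with Hölder's inequality in our first line, come from the original pruning lemma. The observation that point-based solutions are lower bounds goes back to Lovejoy [1991].

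Closest to our argument are the analyses of Monte Carlo value iteration [Bai *et al.*, 2010; Lim *et al.*, 2011]. They also move to the nearest sampled belief and then step back one horizon, using Lipschitz continuity for the first move and contraction for the second. Our second line borrows the standard device behind contraction proofs, which is to copy the competitor's first action so that the immediate rewards cancel. None of these individual estimates is new. Our contribution is the hypothesis in Eqn 4, which lets them be applied once, in one direction, to a pair of vectors, with no intermediate statement about value functions or backup operators.

Replacing a successor belief by a nearby sampled point is familiar from grid methods [Hauskrecht, 2000] and from the covering-number analysis of Hsu *et al.* [2007]. The nearest-neighbor backup applies that idea to $\alpha$-vectors. For PBVI itself, the bound in Theorem 2 could also be extracted from the Lipschitz route. We are not aware of an earlier proof that the constant in Theorem 1 is optimal.

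## 6 Conclusion

This paper proves the PBVI error bound by following the vector stored at the nearest sampled belief. Moving to that belief costs at most $L\epsilon_B$, and copying one action reduces what remains to $\gamma$ times the same problem at the previous horizon. The argument asks less of the algorithm than the earlier proofs do, and in the worst case it gives the best possible constant.
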